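# Solidarity of Gibbs Samplers: sparse graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solidarity principle of Chlebicka, Łatuszyński and Miasojedow says that the random scan and the deterministic scans of a Gibbs sampler either all have a spectral gap or all lack one. The principle is not uniform in the dimension $d$. At equal cost, a deterministic scan can lose a factor of order $d^2$. The known improvement replaces $d$ by the maximal degree of the conditional independence graph, so one widely shared parameter defeats it.

We show that vertices of high degree are essentially harmless. Suppose the graph can be oriented so that each vertex has at most $k$ parents and any two vertices share at most $t$ parents. Then every deterministic scan loses at most a factor $O((k+t^2)\log^6 d)$, for arbitrary state spaces and interactions. The factor $k+t^2$ is attained. The loss is bounded independently of $d$ for nested models with a bounded number of levels, and for forests with a bounded number of global parameters. Conversely, it is unbounded on every class of graphs of unbounded degeneracy.

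## 1. Introduction

A Gibbs sampler explores a distribution $\pi$ on $\mathcal X_1\times\dots\times\mathcal X_d$ by redrawing one coordinate at a time from its conditional law. Write $\mathsf P_v$ for the update of coordinate $v$. The user must choose between the random scan and the $d!$ deterministic scans,
$$
\mathsf P_{\rm RSG}=\frac1d\sum_{v=1}^d\mathsf P_v,\qquad \mathsf P_\sigma=\mathsf P_{\sigma(d)}\cdots\mathsf P_{\sigma(1)} .
$$
The first is easier to analyse, while the others are more often implemented. With $\mathsf\Pi f=\pi(f)$ and norms taken in $L^2(\pi)$, put
$$
\gamma=1-\|\mathsf P_{\rm RSG}-\mathsf\Pi\|,\qquad \eta_\sigma=1-\|\mathsf P_\sigma-\mathsf\Pi\|.
$$
Chlebicka, Łatuszyński and Miasojedow [4] proved the *solidarity principle*: if one of these numbers is positive, then all of them are. They also showed that this is equivalent to any one scan having a spectral gap in the sense of the spectral radius.

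A sweep costs $d$ updates, so two scans are equally efficient when $\eta_\sigma$ is comparable to $d\gamma$. We call $d\gamma/\eta_\sigma$ the *loss* of $\sigma$. Gaitonde and Mossel [6] showed that the loss is $O(d^2)$ and that this order is attained. The detectability lemma [1, 3] replaces $d$ by the maximal number of coordinates with which one coordinate interacts. In a hierarchical model that number is typically of order $d$, because a hyperparameter interacts with every parameter below it. We prove that the loss is controlled instead by the sparsity of the model.

Call $\pi$ *Markov with respect to* a graph $G$ on $V=\{1,\dots,d\}$ if any two non-adjacent coordinates are conditionally independent given the others. For integers $k,t\ge1$, call $G$ *$(k,t)$-sparse* if its edges can be directed, from parent to child, so that each vertex has at most $k$ parents and any two distinct vertices have at most $t$ common parents. The number of children is unrestricted.

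The *degeneracy* of $G$ is the largest minimum degree of a subgraph. A graph of degeneracy at most $k$ is $(k,k)$-sparse, and it is $(k,1)$-sparse if it has no $4$-cycle. Planar graphs and graphs of bounded treewidth have bounded degeneracy. The *depth* $D(\sigma)\le d$ is the largest number of vertices on a path of $G$ whose vertices occur in $\sigma$ in the order of the path.

**Theorem 1.1.** *Let $\pi$ be Markov with respect to a $(k,t)$-sparse graph. For every permutation $\sigma$, with $\ell=\max\{1,\lceil\log_2D(\sigma)\rceil\}$,*
$$
\frac{d\gamma}{C\,(k+t^2)\,\ell^6}\;\le\;\eta_\sigma\;\le\;4\,d\gamma ,
$$
*where $C=4\cdot10^5$.*

The lower bound is the new part. It also bounds from below the gap defined by the spectral radius, since that gap is at least $\eta_\sigma$. Every target is Markov with respect to the complete graph, so the theorem contains the solidarity of $\gamma$ and the $\eta_\sigma$. On planar graphs, for example, it reduces the bound on the loss from $O(d^2)$ to $O(\log^6d)$.

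For tree-structured models we can also remove the logarithm.

**Theorem 1.2.** *Let $\pi$ be Markov with respect to a graph that becomes a forest after $r\ge0$ vertices are deleted. Then $\eta_\sigma\ge d\gamma/(C(r+1)^3)$ for every $\sigma$.*

Together these give a solidarity principle that is uniform in the dimension.

**Corollary 1.3.** *Fix $r$. Let $\pi_n$ be Markov with respect to a graph on $d_n$ vertices which either has no path with more than $r$ vertices, or becomes a forest after at most $r$ vertices are deleted. Then exactly one of the following holds:*

*(i) $\inf_n d_n\gamma(\pi_n)=0$ and $\inf_n\max_\sigma\eta_\sigma(\pi_n)=0$;*

*(ii) $\inf_n d_n\gamma(\pi_n)>0$ and $\inf_n\min_\sigma\eta_\sigma(\pi_n)>0$.*

The dependence on $k$ and $t$ is attained, and some sparsity assumption is needed on every graph.

**Theorem 1.4.** *There is an absolute constant $c>0$ with the following properties.*

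*(i) For all $k\ge t\ge1$, some $(k,t)$-sparse graph carries a Gaussian target and a scan with loss at least $c(k+t^2)$.*

*(ii) Every graph of degeneracy $k\ge1$ carries a Gaussian target and a scan with loss at least $c\log^2k$.*

Thus bounded degeneracy is necessary for uniform solidarity, and it is sufficient up to a power of $\log d$. We have not been able to remove that factor in general.

**Open problem 1.5.** Is the loss bounded by a function of the degeneracy alone?

Examples in which the choice of scan matters were given by Roberts and Rosenthal [16] and by He, De Sa, Mitliagkas and Ré [9]. Solidarity has been extended to blocked and collapsed samplers by Mak and Hobert [14], and to component-wise chains by Kwon, Jones and Qin [12]. Kwon [11] sharpens the general comparisons and points out their connection with the detectability lemma and with Gao's union bound [7]. The upper bound in Theorem 1.1 is Gao's inequality. Guo, Kara and Zhang [8] bound the loss of the alternating scan on a bipartite graph by $O(d)$.

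To our knowledge, no earlier bound gives a subpolynomial loss for arbitrary targets on sparse graphs of unrestricted degree. On complete graphs and on graphs of bounded degree, the bounds of [3, 6] remain better than ours, since they contain no logarithm.

Like [4], we view the updates as orthogonal projections. The difficulty is that one update of a high-degree vertex can multiply the Dirichlet form by a factor of order $d$. We therefore use a bounded version of that form, and show that it is almost subadditive and almost conserved during a sweep. Expanding the square of a sum of projections and using positivity of the commuting terms is familiar from Knabe [10]. The dyadic summation is that of the Rademacher–Menshov theorem. Theorem 1.4(ii) builds on Oswald's use of triangular truncation for the Gauss–Seidel method [15], and is related to the description of Schur bounded patterns by Davidson and Donsig [5].

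Section 2 fixes notation. Section 3 proves Theorems 1.1 and 1.2 and their corollaries, and Section 4 proves Theorem 1.4. Section 5 answers Open problem 1.5 for Gaussian targets.

## 2. Preliminaries

**Notation.** The spaces $\mathcal X_v$ are Polish, $\pi$ is not a point mass, and $L^2(\pi)$ is real. We fix a $(k,t)$-sparse orientation of $G$ and set
$$
\kappa=\max\{\sqrt k,\,t\}.
$$
We write $u\sim v$ for adjacent vertices and $u\perp v$ for distinct non-adjacent ones. Sums over pairs run over ordered pairs. The parents and children of $v$ are $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$. When we work within a set $J\subseteq V$, all of these refer to the induced subgraph, which is again $(k,t)$-sparse.

**Gibbs samplers.** The operator $\mathsf P_v$ is conditional expectation given $X_{-v}$, hence an orthogonal projection. If $u\perp v$, then both $\mathsf P_u\mathsf P_v$ and $\mathsf P_v\mathsf P_u$ equal conditional expectation given the remaining $d-2$ coordinates. In particular the two projections commute. Put
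$$
\mathsf Q_v=I-\mathsf P_v,\qquad \mathsf H_J=\sum_{v\in J}\mathsf Q_v .
$$
For an independent set $L$, the product $\mathsf P_L=\prod_{v\in L}\mathsf P_v$ is the projection onto $\ker\mathsf H_L$, and
$$
I-\mathsf P_L\le \mathsf H_L. \tag{2.1}
$$

Since $\mathsf P_{\rm RSG}=I-\mathsf H_V/d$ is positive, $\lambda=d\gamma$ is the best constant in $\langle f,\mathsf H_Vf\rangle\ge\lambda\|f\|^2$ for centred $f$. Testing with a function of one coordinate shows that $\lambda\le1$.

**Sweeps.** A *sweep* of $J$ is a product $\mathsf T$ of the $\mathsf P_v$, $v\in J$, each used once. Two orders that agree on every edge give the same sweep, because one can be sorted into the other by exchanging commuting factors.

Given $f$, let $e_v\in\operatorname{Im}\mathsf Q_v$ be the vector subtracted when $\mathsf P_v$ is applied. Then
$$
f-\mathsf Tf=\sum_ve_v,\qquad \Delta:=\|f\|^2-\|\mathsf Tf\|^2=\sum_v\|e_v\|^2 .
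$$
By the Cauchy–Schwarz inequality, for every $g$,
$$
|\langle g,f-\mathsf Tf\rangle|\le\sqrt{\langle g,\mathsf H_Jg\rangle\,\Delta}. \tag{2.2}
$$

**Truncated energy.** For a parameter $\mu\ge9\kappa$ define
$$
\mathsf R_J=(I+\mathsf H_J/\mu)^{-1},\qquad \Phi_J(f)=\langle f,(I-\mathsf R_J)f\rangle .
$$
Then $\Phi_J^{1/2}$ is a seminorm bounded by $\|\cdot\|$, and it decreases as $\mu$ increases. With $g=\mathsf R_Jf$ we have
$$
f-g=\frac{\mathsf H_Jg}{\mu},\qquad \Phi_J(f)=\frac{\langle g,\mathsf H_Jg\rangle}{\mu}+\|f-g\|^2. \tag{2.3}
$$
If $L$ is independent, then $\Phi_L$ vanishes on $\operatorname{Im}\mathsf P_L$, so
$$
\Phi_L(f)\le\|f-\mathsf P_Lf\|^2. \tag{2.4}
$$

**Lemma 2.1.** *Let $\mathsf T$ be a sweep of $J$ and let $\beta\ge\mu$.*

*(i) If $\Phi_J(\mathsf Tf)\le\beta\Delta$, then $\|f-\mathsf Tf\|\le3\sqrt{\beta\Delta}$.*

*(ii) If $J=V$ and $\Phi_V(\mathsf Tf)\le\beta\Delta$ for every $f$, then $1-\|\mathsf T-\mathsf\Pi\|\ge\lambda/(4\beta(\mu+1))$.*

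*Proof.* (i) Put $x=\|f-\mathsf Tf\|$ and $g=\mathsf R_J\mathsf Tf$. By (2.2) and (2.3),
$$
x^2=\Delta-2\langle \mathsf Tf,f-\mathsf Tf\rangle\le\Delta+2\sqrt{\langle g,\mathsf H_Jg\rangle\Delta}+2\|\mathsf Tf-g\|\,x\le3\beta\Delta+2x\sqrt{\beta\Delta}.
$$
Hence $x\le3\sqrt{\beta\Delta}$.

(ii) For centred $f$, the spectral theorem gives $\Phi_V(\mathsf Tf)\ge\frac{\lambda}{\mu+1}\|\mathsf Tf\|^2$. Therefore $(1+a)\|\mathsf Tf\|^2\le\|f\|^2$, where $a=\lambda/(\beta(\mu+1))\le1$. Now use $(1+a)^{-1/2}\le1-a/4$. ∎

## 3. Spectral gaps on sparse graphs

The main estimate is the following. Its proof applies to any orthogonal projections on a real Hilbert space that commute whenever their indices are non-adjacent.

**Theorem 3.1.** *Let $n=2^\ell$ with $\ell\ge1$, and let $V$ be partitioned into independent sets $L_1,\dots,L_n$, some possibly empty. Put $\mathsf T=\mathsf P_{L_n}\cdots\mathsf P_{L_1}$ and $\mu=32\kappa\ell^2$. Then for every $f$,*
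$$
\Phi_V(\mathsf Tf)\le2500\,\kappa\ell^4\,\big(\|f\|^2-\|\mathsf Tf\|^2\big).
$$

The proof rests on three lemmas, and sparsity enters only through the first. For a family $z=(z_v)_{v\in J}$ with $z_v\in\operatorname{Im}\mathsf Q_v$, define
$$
Z(z)=\sum_v\|z_v\|^2,\qquad Y(z)=\sum_{u\perp v}\|\mathsf Q_uz_v\|^2,\qquad W(z)=\max_{|c_{pu}|\le1}\sum_p\Big\|\sum_{u\in\mathrm{ch}(p)}c_{pu}z_u\Big\|^2 .
$$
Group the edges by their parent and apply Cauchy–Schwarz. For every symmetric array with $|m_{uv}|\le1$ this gives
$$
\Big|\sum_{u\sim v}m_{uv}\langle z_u,z_v\rangle\Big|\le2\sqrt{Z(z)W(z)}. \tag{3.1}
$$

**Lemma 3.2.** *(i) Every such family satisfies $W\le2\kappa Y+6\kappa^2Z$.*

*(ii) If $z_v=\mathsf Q_v\mathsf R_Jf$, then $Z\le\mu\,\Phi_J(f)$ and $W\le2\kappa\mu^2\,\Phi_J(f)$.*

*Proof.* For $u\perp v$, commutation gives $\langle z_u,z_v\rangle=\langle\mathsf Q_vz_u,\mathsf Q_uz_v\rangle$. Hence $\sum_{u\perp v}|\langle z_u,z_v\rangle|\le Y$.

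Expand the squares in $W$ at a maximizing array. The coefficient of $\langle z_u,z_v\rangle$ is $\sum_{p\in\mathrm{pa}(u)\cap\mathrm{pa}(v)}c_{pu}c_{pv}$. Its absolute value is at most $k\le\kappa^2$ if $u=v$, and at most $t\le\kappa$ otherwise. Using (3.1) for the adjacent pairs, we get
$$
W\le\kappa^2Z+\kappa Y+2\kappa\sqrt{ZW}. \tag{3.2}
$$
Since $2\kappa\sqrt{ZW}\le W/2+2\kappa^2Z$, part (i) follows.

For (ii), put $g=\mathsf R_Jf$. Then $Z=\langle g,\mathsf H_Jg\rangle\le\mu\Phi_J(f)$. For $u\perp v$ we now have $\langle z_u,z_v\rangle=\|\mathsf Q_uz_v\|^2$. So (3.1) gives
$$
\|\mathsf H_Jg\|^2\ge Z+Y-2\sqrt{ZW}.
$$
Substituting for $Y$ in (3.2), and using $4\kappa\sqrt{ZW}\le W/2+8\kappa^2Z$, we obtain
$$
W\le2\kappa\big(\|\mathsf H_Jg\|^2+9\kappa Z\big).
$$
By (2.3) and $\mu\ge9\kappa$, the bracket is at most $\mu^2\Phi_J(f)$. ∎

The second lemma says that the truncated energy is almost subadditive.

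**Lemma 3.3.** *If $J_1,\dots,J_m$ partition $J$, then*
$$
\Big(1-\sqrt{8\kappa/\mu}\Big)\,\Phi_J(f)\le\sum_{i=1}^m\Phi_{J_i}(f).
$$

*Proof.* Put $A_i=\mathsf H_{J_i}/\mu$, $A=\sum_iA_i$ and $g=\mathsf R_Jf$. Expanding $\Phi_{J_i}(f-(I+A_i)g)\ge0$ yields
$$
\Phi_{J_i}(f)\ge2\langle f,A_ig\rangle-\langle g,A_ig\rangle-\|A_ig\|^2 .
$$
Both $\langle f,Ag\rangle$ and $\langle g,Ag\rangle+\|Ag\|^2$ equal $\Phi_J(f)$. Summing over $i$ therefore gives
$$
\sum_i\Phi_{J_i}(f)\ge\Phi_J(f)+\sum_{i\ne j}\langle A_ig,A_jg\rangle .
$$
With $z_v=\mathsf Q_vg$, the last sum is $\mu^{-2}\sum\langle z_u,z_v\rangle$ over pairs $u,v$ in different parts. Non-adjacent pairs contribute nonnegative terms. By (3.1) and Lemma 3.2(ii), the adjacent pairs contribute at least
$$
-2\mu^{-2}\sqrt{ZW}\ge-\sqrt{8\kappa/\mu}\;\Phi_J(f). \qquad∎
$$

The third lemma measures how far $\mathsf R_J$ moves a vector out of $\operatorname{Im}\mathsf P_v$.

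**Lemma 3.4.** *There are linear operators $\mathsf K_v$, $v\in J$, such that $\mathsf Q_v\mathsf R_Jf=\mathsf K_vf$ whenever $\mathsf Q_vf=0$, and*
$$
\sum_{v\in J}\|\mathsf K_vf\|^2\le8\kappa\,\Phi_J(f)\qquad\text{for every }f.
$$

*Proof.* The operator
$$
\mathsf D_v=\mu I+\mathsf Q_v+\sum_{u\in J:\,u\perp v}\mathsf Q_u
$$
commutes with $\mathsf Q_v$ and satisfies $\mathsf D_v\ge\mu I$. Let $g=\mathsf R_Jf$ and $z_u=\mathsf Q_ug$. Applying $\mathsf Q_v$ to $(\mu I+\mathsf H_J)g=\mu f$ gives
$$
\mathsf D_v\mathsf Q_vg+\mathsf Q_v\sum_{u:\,u\sim v}z_u=\mu\,\mathsf Q_vf .
$$
So the first claim holds with $\mathsf K_vf=-(a_v+b_v)$, where
$$
a_v=\mathsf D_v^{-1}\mathsf Q_v\sum_{u\in\mathrm{ch}(v)}z_u,\qquad b_v=\mathsf D_v^{-1}\mathsf Q_v\sum_{p\in\mathrm{pa}(v)}z_p .
$$
By Lemma 3.2(ii), $\sum_v\|a_v\|^2\le W(z)/\mu^2\le2\kappa\Phi_J(f)$.

We bound the $b_v$ by duality. Take any $(x_v)$ with $\sum_v\|x_v\|^2=1$, and put $y_v=\mathsf D_v^{-1}\mathsf Q_vx_v\in\operatorname{Im}\mathsf Q_v$. Lemma 3.2(i) gives
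$$
W(y)\le2\kappa\big(Y(y)+3\kappa Z(y)\big)\le2\kappa\sum_v\langle y_v,\mathsf D_vy_v\rangle\le\frac{2\kappa}{\mu}.
$$
Consequently
$$
\sum_v\langle x_v,b_v\rangle=\sum_p\Big\langle z_p,\sum_{v\in\mathrm{ch}(p)}y_v\Big\rangle\le\sqrt{Z(z)W(y)}\le\sqrt{2\kappa\Phi_J(f)}.
$$
Thus $\sum_v\|b_v\|^2\le2\kappa\Phi_J(f)$, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 3.1.* Fix $f$, and put $f_0=f$, $f_i=\mathsf P_{L_i}f_{i-1}$ and $e_i=f_{i-1}-f_i$. We identify a dyadic interval $J=(a,b]\subseteq(0,n]$ with the vertex set $L_{a+1}\cup\dots\cup L_b$, and write $\Delta_J=\sum_{a<i\le b}\|e_i\|^2$.

Let $\beta_j$ be the least nonnegative number such that
$$
\max\{\Phi_J(f_a),\Phi_J(f_b)\}\le\beta_j\Delta_J
$$
for all dyadic $J=(a,b]$ of length $2^j$. It is finite, because $\Delta_J=0$ forces $f_a=f_b\in\ker\mathsf H_J$. By (2.4), $\beta_0\le1$. Set $\beta=\max\{\mu,\beta_0,\dots,\beta_\ell\}$. We shall bound each $\beta_j$ in terms of $\sqrt\beta$. By Lemma 2.1(i), every dyadic $J=(a,b]$ satisfies
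$$
\|f_a-f_b\|^2\le9\beta\Delta_J. \tag{3.3}
$$

Fix a dyadic $J=(a,b]$ of length $2^j$ with $j\ge1$, and let $\mathsf K_v$ be the operators of Lemma 3.4 for this $J$.

*Step 1: a bound along the trajectory.* We claim that
$$
S:=\Big(\sum_{a<i\le b}\ \sum_{v\in L_i}\|\mathsf K_vf_i\|^2\Big)^{1/2}\le4\ell\sqrt{8\kappa\beta\Delta_J}. \tag{3.4}
$$
Let $r_m(i)$ be the right endpoint of the dyadic interval of length $2^m$ containing $i$. Then
$$
f_i=f_b+\sum_{m=0}^{j-1}\big(f_{r_m(i)}-f_{r_{m+1}(i)}\big).
$$
We insert this into $S$ and use the triangle inequality. By Lemma 3.4, the term $f_b$ contributes at most $\sqrt{8\kappa\beta\Delta_J}$.

Now fix $m$, and consider a dyadic subinterval of $J$ of length $2^{m+1}$ with right half $J'=(a',b']$. For $i$ in the right half, the $m$th difference vanishes. For $i$ in the left half, it equals the single vector $f_{a'}-f_{b'}$. By Lemma 3.4 and (3.3),
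$$
\sum_{v\in J}\|\mathsf K_v(f_{a'}-f_{b'})\|^2\le72\kappa\beta\Delta_{J'} .
$$
These right halves are disjoint, so level $m$ contributes at most $3\sqrt{8\kappa\beta\Delta_J}$ to $S$. Since $1+3j\le4\ell$, this proves (3.4).

*Step 2: $\Phi_J$ varies little.* Since $e_i$ is orthogonal to $f_i$,
$$
\Phi_J(f_{i-1})-\Phi_J(f_i)=\Phi_J(e_i)-2\langle e_i,\mathsf R_Jf_i\rangle .
$$
We have $e_i=(I-\mathsf P_{L_i})e_i$, and $\mathsf Q_vf_i=0$ for $v\in L_i$. So (2.1) and Lemma 3.4 give, for $a<i\le b$,
$$
|\langle e_i,\mathsf R_Jf_i\rangle|\le\|e_i\|\Big(\sum_{v\in L_i}\|\mathsf K_vf_i\|^2\Big)^{1/2}.
$$
Summing and using (3.4),
$$
\sum_{a<i\le b}|\Phi_J(f_{i-1})-\Phi_J(f_i)|\le\Delta_J+2S\sqrt{\Delta_J}\le24\,\ell\sqrt{\kappa\beta}\,\Delta_J. \tag{3.5}
$$

*Step 3: recursion.* The midpoint $h$ of $J$ is an endpoint of both halves of $J$. Our choice of $\mu$ makes $\sqrt{8\kappa/\mu}=1/(2\ell)$. Lemma 3.3 therefore gives
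$$
\Phi_J(f_h)\le\Big(1-\frac1{2\ell}\Big)^{-1}\beta_{j-1}\Delta_J .
$$
By (3.5) this bound carries over to $f_a$ and $f_b$ with an additive error, so
$$
\beta_j\le\Big(1-\frac1{2\ell}\Big)^{-1}\beta_{j-1}+24\,\ell\sqrt{\kappa\beta}.
$$
Since $(1-\frac1{2\ell})^{-\ell}\le2$, iteration yields, for all $j\le\ell$,
$$
\beta_j\le2\big(1+24\ell^2\sqrt{\kappa\beta}\big)\le50\,\ell^2\sqrt{\kappa\beta}.
$$
Hence either $\beta=\mu$ or $\beta\le50\ell^2\sqrt{\kappa\beta}$. In both cases $\beta\le2500\kappa\ell^4$. Taking $J=(0,n]$ completes the proof. ∎

The results stated in the introduction now follow.

*Proof of Theorem 1.1.* Put $v$ in $L_i$ if the longest path that follows the order $\sigma$ and ends at $v$ has $i$ vertices. If $u\sim v$ and $u$ precedes $v$, then $u$ lies in an earlier set than $v$. So the $L_i$ are independent and $\mathsf P_\sigma=\mathsf P_{L_{D(\sigma)}}\cdots\mathsf P_{L_1}$.

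Add empty sets until there are $2^\ell$ of them. Theorem 3.1 and Lemma 2.1(ii) give
$$
\eta_\sigma\ge\frac{\lambda}{4\cdot2500\kappa\ell^4\cdot33\kappa\ell^2},
$$
and $\kappa^2\le k+t^2$.

For the upper bound, (2.2) gives $\Delta\le2\langle f,f-\mathsf P_\sigma f\rangle\le2\sqrt{\langle f,\mathsf H_Vf\rangle\Delta}$. Thus $\Delta\le4\langle f,\mathsf H_Vf\rangle$. Taking the infimum over centred unit vectors, we get $\eta_\sigma\le1-\|\mathsf P_\sigma-\mathsf\Pi\|^2\le4\lambda$. ∎

*Proof of Theorem 1.2.* First let $\mathsf T$ be a sweep of a set $J$ that induces a forest. Root each component, so that $\kappa=1$, and take $\mu=32$.

Label every root by the empty word. If a vertex has label $w$, give a child the label $w+$ if it is updated after that vertex, and $w-$ otherwise. The set $V_w$ of vertices labelled $w$ is independent. Order the labels $w=(w_1,\dots,w_j)$ by the value of $\sum_iw_i2^{-i}$. Then $w-$ precedes $w$, which precedes $w+$, so this order agrees with the original one on every edge. Hence $\mathsf T$ is the product of the $\mathsf P_{V_w}$ in this order. Each of these projections commutes with all but at most three of the others.

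We now use the argument of [3]. Let $e_w$ be the vector subtracted by $\mathsf P_{V_w}$. The seminorm $\|(I-\mathsf P_{V_w})\,\cdot\,\|$ of the current vector vanishes just after step $w$. A commuting step cannot increase it, and any other step $w'$ increases it by at most $\|e_{w'}\|$. Therefore
$$
\sum_w\|(I-\mathsf P_{V_w})\mathsf Tf\|^2\le9\Delta.
$$
By (2.4), Lemma 3.3 and Lemma 2.1(i) with $\beta=32$,
$$
\Phi_J(\mathsf Tf)\le18\Delta,\qquad\|f-\mathsf Tf\|\le17\sqrt\Delta. \tag{3.6}
$$
These bounds remain true for larger $\mu$.

In the general case, direct the edges between the $r$ exceptional vertices and the forest towards the forest, and direct the edges among the exceptional vertices arbitrarily. Then we may take $\kappa=r+1$ and $\mu=32(r+1)$. The exceptional vertices cut the scan into $m\le2r+1$ consecutive segments $J_i$, each of which is a single vertex or induces a forest. Let $\Delta_i$ be the decrease of the squared norm over $J_i$, and $\Delta=\sum_i\Delta_i$. By (3.6),
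$$
\Phi_{J_i}(\mathsf P_\sigma f)^{1/2}\le\sqrt{18\Delta_i}+17\sum_{j>i}\sqrt{\Delta_j}\le17\sqrt{m\Delta}.
$$
Lemma 3.3 gives $\Phi_V(\mathsf P_\sigma f)\le578m^2\Delta\le2312(r+1)^2\Delta$. Lemma 2.1(ii) concludes the proof. ∎

*Proof of Corollary 1.3.* A graph with no path on more than $r$ vertices has degeneracy less than $r$, and all its scans have depth at most $r$. So Theorems 1.1 and 1.2 give a constant $c_r>0$ such that $c_r\,d_n\gamma(\pi_n)\le\eta_\sigma(\pi_n)\le4d_n\gamma(\pi_n)$ for all $n$ and $\sigma$. ∎

Theorem 1.1 also determines how polynomial rates transfer between scans.

**Corollary 3.5.** *Consider targets on graphs of degeneracy $d^{o(1)}$, as $d\to\infty$. For any choice of scans, $\gamma=d^{-a+o(1)}$ if and only if $\eta_\sigma=d^{-(a-1)+o(1)}$.*

*Proof.* The factor $(k+t^2)\ell^6$ in Theorem 1.1 is $d^{o(1)}$. ∎

For general targets, [4] bounds the exponent of the deterministic scan by $2a+2$, and [6] bounds it by $a+1$.

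## 4. Lower bounds on the loss

Let $A$ be a positive definite matrix with unit diagonal, and let $\pi=N(0,A^{-1})$. This target is Markov with respect to $G$ exactly when $A_{uv}=0$ for all $u\perp v$. Given an order $\sigma$, let $(A_\sigma)_{vu}=A_{vu}$ if $u=v$ or $u$ precedes $v$, and $(A_\sigma)_{vu}=0$ otherwise. The next lemma is standard; see Amit [2].

**Lemma 4.1.** *We have $d\gamma\ge\lambda_{\min}(A)$. For every nonzero $x\in\mathbb R^d$,*
$$
\eta_\sigma\le\frac{|x|^2}{(A_\sigma x)^{\top}A^{-1}(A_\sigma x)} .
$$

*Proof.* The functions $w_v=(AX)_v$ have Gram matrix $A$, and $w_v$ is independent of $X_{-v}$. For linear $f$ we have $\mathsf Q_vf=\langle f,w_v\rangle w_v$. So $\mathsf H_V$ restricted to linear functions has the same spectrum as $A$.

Let $p_v$ be the restriction of $\mathsf P_v$ to linear functions. On the $m$th Wiener chaos $\mathsf P_v$ acts as $p_v^{\otimes m}$, and $I-p_v^{\otimes m}\ge(I-p_v)\otimes I$. Summing over $v$ proves the first claim.

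Next choose a linear $f$ with $(\langle f,w_v\rangle)_v=A_\sigma x$. By induction along the scan, step $v$ subtracts $x_vw_v$. Hence $\Delta=|x|^2$, while $\|f\|^2=(A_\sigma x)^\top A^{-1}(A_\sigma x)$. Finally, $\eta_\sigma\le\Delta/\|f\|^2$. ∎

*Proof of Theorem 1.4(i).* Let $G$ be $m$-regular with adjacency matrix $E$, and suppose the eigenvalues of $E$ on $\mathbf 1^\perp$ lie in $[-s,s]$. Put $A=I+E/(2s)$. Then $A\ge\frac12I$, and $A\le\frac32I$ on $\mathbf 1^\perp$.

Let $N_v$ be the number of neighbours of $v$ that precede it. The average of $N_v$ over $v$ is $m/2$ for every order. Under a uniformly random order, $N_v$ is uniform on $\{0,\dots,m\}$. So some order has $\sum_v(N_v-m/2)^2\ge dm^2/12$. Since $(A_\sigma\mathbf 1)_v=1+N_v/(2s)$, for that order
$$
(A_\sigma\mathbf 1)^\top A^{-1}(A_\sigma\mathbf 1)\ge\frac23\cdot\frac{dm^2}{48s^2}.
$$
By Lemma 4.1 the loss is at least $m^2/(144s^2)$.

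The complete graph on $t+1$ vertices is $(k,t)$-sparse and has $m=t$, $s=1$. It gives a loss of at least $t^2/144$, which suffices when $k\le5$.

For $k\ge6$, choose a prime $p\equiv1\pmod 4$ with $c'k\le p<k$, where $c'>0$ is absolute. By [13] there are $(p+1)$-regular graphs with $s\le2\sqrt p$ and no $4$-cycle. They are $(k,1)$-sparse and give a loss of at least $p/576$. The better of the two examples proves (i). ∎

For part (ii) we use Grothendieck's factorization theorem (see [17]). It states that every real matrix $M$ can be written as $M_{ub}=\alpha_uM'_{ub}x_b$, where $\alpha$ and $x$ are unit vectors and
$$
\|M'\|\le2\max_{y_b=\pm1}\sum_u|(My)_u|.
$$
We may take $M'$ to vanish wherever $M$ does, by zeroing the rows with $\alpha_u=0$ and the columns with $x_b=0$.

*Proof of Theorem 1.4(ii).* A product target has loss $1$, so we may assume that $m=\lfloor k^{1/3}\rfloor$ is large. Take a subgraph of minimum degree $k$. Independently give each of its vertices a type, equal to each $j\in\{1,\dots,m\}$ with probability $m^{-2}$, and leave it untyped otherwise.

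Let $B$ be the set of typed vertices, and let $U$ be the set of untyped vertices that have a neighbour of every type. A vertex lies in $B$ with probability $1/m$, and in $U$ with probability at least $1-1/m-me^{-m}>1/2$. So we can fix an outcome with $|U|>m|B|/2$. For each $u\in U$ and each $j$, select a neighbour $b(u,j)$ of type $j$.

Let $h_{ij}=1/(i-j)$ for $i\ne j$, and $h_{ii}=0$. By Hilbert's inequality, this $m\times m$ matrix has norm less than $4$. Choose independent uniform indices $i(u)\in\{1,\dots,m\}$. Define a $U\times B$ matrix by $M_{u,b(u,j)}=h_{i(u),j}$, with all other entries zero.

Fix $y\in\{\pm1\}^B$. The variables $|(My)_u|$ are independent, are bounded by $2(1+\log m)$, and have means at most $\|h\|<4$. By Hoeffding's inequality and a union bound over $y$, the estimate
$$
\max_y\sum_u|(My)_u|\le5|U| \tag{4.1}
$$
fails with probability at most $2^{|B|}\exp\big(-|U|/(2(1+\log m)^2)\big)$. For large $m$ this is less than $1/2$. Also, with probability at least $1/2$, at least half of the $u\in U$ have $i(u)\ge m/2$. In that event
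$$
\sum_u\sum_{j<i(u)}h_{i(u),j}\ge\tfrac12|U|\log(m/2). \tag{4.2}
$$
Fix indices for which both (4.1) and (4.2) hold.

Factorize $M$ as above, so that $\|M'\|\le10|U|$. Let $A$ have unit diagonal, entries $A_{ub}=A_{bu}=M'_{ub}/(20|U|)$ for $u\in U$ and $b\in B$, and zeros elsewhere. Its off-diagonal entries are supported on edges of $G$, and $\frac12I\le A\le\frac32I$.

Order the vertices so that $b\in B$ precedes $u\in U$ exactly when the type of $b$ is less than $i(u)$. Extend $\alpha$ and $x$ by zero to $\mathbb R^d$. By (4.2),
$$
|A_\sigma x|\ge\alpha^\top A_\sigma x\ge\tfrac1{40}\log(m/2).
$$
Lemma 4.1 now gives $d\gamma\ge1/2$ and $\eta_\sigma\le2400/\log^2(m/2)$. ∎

## 5. On Open problem 1.5

All the logarithms in Theorem 3.1 come from the dyadic decomposition, since Lemmas 3.2–3.4 do not depend on the dimension. For Gaussian targets the decomposition can be avoided.

**Proposition 5.1.** *Let $\pi$ be a nondegenerate Gaussian law on $\mathbb R^d$ that is Markov with respect to a $(k,t)$-sparse graph. Then every scan has loss at most $72(k+t^2)$.*

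*Proof.* After centring and rescaling the coordinates, we are in the setting of Section 4. On each chaos $\mathsf P_\sigma$ acts as a tensor power of its restriction to linear functions. It therefore suffices to consider linear $f$.

Put $z_v=\mathsf Q_vf$, and let $e=(e_v)$ be the vectors subtracted during the sweep. On linear functions $\mathsf Q_u\mathsf Q_v=0$ for $u\perp v$. So both families have $Y=0$, and Lemma 3.2(i) gives $W\le6\kappa^2Z$ for each of them.

We have $z_v=\mathsf Q_v\sum e_u$, where the sum runs over $u=v$ and the earlier neighbours $u$ of $v$. Separating $u=v$, the children of $v$ and the parents of $v$, we get
$$
Z(z)\le\sqrt{Z(z)Z(e)}+\sqrt{Z(z)W(e)}+\sqrt{W(z)Z(e)}\le6\kappa\sqrt{Z(z)\Delta}.
$$
Thus $\lambda\|f\|^2\le Z(z)\le36\kappa^2\Delta$, and hence $\eta_\sigma\ge\lambda/(72\kappa^2)$. ∎

Together with Theorem 1.4, this settles the Gaussian case. For $k\ge t$, the worst loss on $(k,t)$-sparse graphs is of exact order $k+t^2$. The loss is bounded on a class of graphs if and only if the class has bounded degeneracy.

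A counterexample to Open problem 1.5 would therefore have to be non-Gaussian. By Theorems 1.1 and 1.2, it would need scans of unbounded depth, on graphs that cannot be reduced to forests by boundedly many deletions. Its loss could grow no faster than $\log^6d$.

## References

1. D. Aharonov, I. Arad, Z. Landau and U. Vazirani. The detectability lemma and quantum gap amplification. *Proc. STOC*, 2009.
2. Y. Amit. Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.* 24, 1996.
3. A. Anshu, I. Arad and T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B* 93, 2016.
4. I. Chlebicka, K. Łatuszyński and B. Miasojedow. Solidarity of Gibbs samplers: the spectral gap. *Ann. Appl. Probab.*, 2025. arXiv:2304.02109.
5. K. R. Davidson and A. P. Donsig. Norms of Schur multipliers. *Illinois J. Math.* 51, 2007.
6. J. Gaitonde and E. Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.
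7. J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92, 2015.
8. H. Guo, K. Kara and C. Zhang. Layerwise systematic scan: deep Boltzmann machines and beyond. *Proc. AISTATS*, 2018.
9. B. He, C. De Sa, I. Mitliagkas and C. Ré. Scan order in Gibbs sampling: models in which it matters and bounds on how much. *Proc. NeurIPS*, 2016.
10. S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.* 52, 1988.
11. Y. Kwon. Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.
12. Y. Kwon, G. Jones and Q. Qin. Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.
13. A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.
14. X. Mak and J. P. Hobert. Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.
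15. P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing* 52, 1994.
16. G. O. Roberts and J. S. Rosenthal. Surprising convergence properties of some simple Gibbs samplers under various scans. *Int. J. Stat. Probab.*, 2015.
17. J. A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. *Proc. SODA*, 2009.
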